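\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\allowdisplaybreaks[1]

\begin{document}

\title{Exponential Transmission Is the Worst HNBUE Case for Age-of-Information in Multi-User Zero-Wait Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-of-information (AoI) quantifies how outdated the status held by a destination is. In mobile edge computing (MEC), an update is useful only after it has been both transmitted and processed. For one zero-wait user and a first-come-first-served (FCFS) server, Kuang, Gong, Chen and Ma found the average AoI when both operations take exponential time. This paper treats any number of independent zero-wait users who share a stable FCFS server, with arbitrary computing time distributions. For exponential transmission times, the Laplace transform and the mean of each user's stationary AoI are given explicitly in terms of one scalar root. The main result is that this distribution is extremal. Suppose that all transmission times are harmonic new better than used in expectation (HNBUE), as deterministic, uniform and Erlang times are. Then every nondecreasing convex age penalty has expectation at most its value under exponential transmission with the same rates. In particular, the known single-user formula is the exact maximum of the average AoI over all HNBUE transmission and computing times with given means. This holds even though the average AoI is not monotone in the variability of the transmission time. For one user, we deduce exactly for which rates remote computing beats local computing under all HNBUE distributions.
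\end{abstract}

\section{Introduction}
Monitoring and control applications act on the most recent status they have received, so their quality depends on how old that status is. The standard measure is the age-of-information (AoI) \cite{Kaul}. When an update is an image or a similar raw measurement, it must be processed before it says anything about the status. Mobile edge computing (MEC) moves this work to a nearby server \cite{Mao}, at the price of a transmission delay and of queuing at the server. A designer usually knows the mean transmission and computing times, but seldom their distributions.

The AoI of first-come-first-served (FCFS) queues was first analyzed in \cite{Kaul}. Ref.~\cite{IMTT} expressed the AoI distribution through those of the delay and the peak age, and bounded the mean in the GI/GI/1 queue. Inoue and Takine \cite{IT} solved the multi-source M/GI/1 queue. Inoue and Mandjes \cite{IM} studied a renewal source with Poisson background traffic and bounded its AoI by stochastic ordering. The authors of \cite{Talak} asked when deterministic times minimize the age, and \cite{Soysal} used aging properties to bound the age in queues without a buffer. In all of these models a packet is fresh when it reaches the server.

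This is not so in MEC. Under the zero-wait policy, a packet reaches the server with an age equal to its own inter-arrival time. Kuang, Gong, Chen and Ma \cite{Kuang} considered one user with exponential transmission and computing times of rates $\lambda$ and $\mu$. With $\rho=\lambda/\mu<1$, they showed that the average AoI is
\begin{equation}\label{eq:MM}
\bar\Delta_{\rm MM}=\frac1\mu\left(\frac{\rho(2\rho^2-\rho+1)}{(1+\rho)(1-\rho)}+\frac2\rho+1\right).
\end{equation}
Their journal version \cite{Kuang2} adds partial computing, and evaluates remote computing with deterministic computing time by numerical integration. The transmission time there is still exponential. Later work covers tandems with packet management \cite{Zou}, multi-user systems with exponential stages \cite{Tang}, and Markov-modulated interference at the server \cite{Akar}. To our knowledge, the worst-case age of the zero-wait FCFS system over a nonparametric class of channels has not been determined, even for one user.

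In this paper, any number of independent zero-wait users share a stable server, and each has an arbitrary computing time distribution. We first compute the AoI distribution for exponential transmission times, by the method of \cite{IT}. We then prove the main result: this distribution dominates the age in the increasing convex order whenever all transmission times are harmonic new better than used in expectation (HNBUE). None of the competing streams has to be Poisson, and the bound is attained. As a consequence, (\ref{eq:MM}) is the exact worst case over all HNBUE transmission and computing times, which gives a single-user offloading rule that needs only the means.

\section{Model and Formulation}
\subsection{Multi-user computing model}
There are $K\ge1$ users, each with its own channel to one MEC server. A user generates a new packet as soon as its previous packet reaches the server. The server has an infinite buffer and follows the FCFS principle. A result reaches its destination as soon as it is computed.

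The transmission times of user $j$ are iid copies of $Y^{(j)}>0$, with mean $1/\lambda_j$. Its computing times are iid copies of $S^{(j)}\ge0$, with positive mean. All these sequences are independent. We assume throughout that
\[
\rho_j=\lambda_jE[S^{(j)}],\qquad \rho=\sum_j\rho_j<1.
\]
The system is in steady state, so the users' arrivals at the server form independent stationary renewal processes.

We write $Y\le_{\rm cx}Y'$ if $E[h(Y)]\le E[h(Y')]$ for all convex $h$. A nonnegative variable is \emph{HNBUE} if it is smaller in this order than an exponential variable with the same mean \cite{Klefsjo,MS}. The class contains all distributions that are new better than used in expectation. Examples are deterministic, uniform and Erlang times, and a geometric number of fixed-length transmission attempts. The class is closed under independent sums, so $Y^{(j)}$ may include an HNBUE local pre-processing time, as in the partial computing scheme of \cite{Kuang2}.

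\subsection{Unified description of the age}
Fix a \emph{tagged} user $k$ and write $\lambda,Y,S$ for $\lambda_k,Y^{(k)},S^{(k)}$. The other users form the \emph{background}, whose load is $\rho_b=\rho-\rho_k$. The age $\Delta(t)$ is $t$ minus the generation time of the newest tagged packet computed by time $t$. Let $\Delta$ have its stationary distribution. The average AoI is $\bar\Delta=E[\Delta]$, which is the expected time average over any interval.

Let $C_j(s,t]$ be the computing work brought by user $j$ during $(s,t]$, taken to be zero if $s\ge t$. Put $C=\sum_jC_j$ and $C_b=C-C_k$. The workload of the server is
\begin{equation}\label{eq:V}
V(t)=\sup_{\tau\ge0}\{C(t-\tau,t]-\tau\}.
\end{equation}
Let $A_1<A_2$ be the first two tagged arrival epochs after time $0$.

\begin{lemma}\label{lem:rep}
$\Delta$ has the distribution of $A_2+V(A_2)=\Gamma+S$, where $\Gamma=A_2+V(A_2-)$ and $S$ is independent of $\Gamma$.
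\end{lemma}
\begin{IEEEproof}
For $x>0$, we have $\Delta(x)<x$ if and only if a tagged packet generated after time $0$ is computed by time $x$. The first such packet is generated at $A_1$ and arrives at $A_2$. Almost surely no other packet arrives at that instant, so it leaves at $A_2+V(A_2)$. Hence $P(\Delta<x)=P(A_2+V(A_2)\le x)$ for all $x>0$.
\end{IEEEproof}

The \emph{reference system} has the same rates $\lambda_j$ and the same computing time distributions, but all its transmission times are exponential. Its quantities are denoted by $\Delta^*$, $\Gamma^*$ and $V^*$.

\section{Average AoI and AoI Distribution}
We state the results first and compare them with earlier ones. The proofs follow, and the section ends with the application to local and remote computing.

\subsection{Main Result}
Let $\beta(s)=E[e^{-sS}]$ and $\Pi(db)=\sum_{j\ne k}\lambda_jP(S^{(j)}\in db)$, and define
\[
\psi(s)=s-\int(1-e^{-sb})\,\Pi(db),\qquad
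\Psi(s)=\psi(s)-\lambda+\lambda\beta(s),\qquad
\alpha(s)=\frac{\lambda\beta(s)}{\lambda+s-\psi(s)}.
\]
Since $\psi'\ge1-\rho_b>0$, the equation $\psi(\gamma_s)=\lambda+s$ has a unique positive root for each $s\ge0$. Put $\gamma=\gamma_0$. For $K=1$ we simply have $\psi(s)=s$ and $\gamma_s=\lambda+s$.

\begin{theorem}\label{thm:exact}
In the reference system, for $s>0$,
\begin{equation}\label{eq:LST}
E[e^{-s\Delta^*}]=(1-\rho)s\,\alpha(s)\left[\frac{\alpha(s)}{\Psi(s)}-\frac{\alpha(s)}{\Psi(\gamma_s)}-\frac{\lambda\beta(\gamma_s)\Psi'(\gamma_s)}{\psi'(\gamma_s)\Psi(\gamma_s)^2}\right].
\end{equation}
The average AoI, which is finite exactly when all computing times have finite variance, is
\begin{equation}\label{eq:mean}
\bar\Delta^*=\frac{\sum_j\lambda_jE[(S^{(j)})^2]}{2(1-\rho)}+\frac{2\rho}{\lambda}+\frac{1-\rho}{\lambda\beta(\gamma)}\left(2+\frac{\lambda\beta'(\gamma)}{\psi'(\gamma)}\right).
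\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that every $Y^{(j)}$ is HNBUE. Then, for arbitrary computing time distributions with $\rho<1$,
\begin{equation}\label{eq:icx}
E[f(\Delta)]\le E[f(\Delta^*)]\qquad\text{for every nondecreasing convex } f.
\end{equation}
If the computing times also have finite variances, then
\begin{equation}\label{eq:gap}
\bar\Delta\le\bar\Delta^*-c\,\frac{1-\lambda^2\,\mathrm{Var}(Y)}{2\lambda},
\end{equation}
where
\begin{equation}\label{eq:c}
r=\frac{\rho_k}{1-\rho},\qquad c=\max\left\{1-4\rho_k,\; r-(1+r)e^{-2/(1+r)}\right\}>0 .
\end{equation}
\end{theorem}

Thus the reference system maximizes all integer moments and all exponential moments of every user's age at once. An HNBUE variable has $\lambda^2\mathrm{Var}(Y)\le1$, with equality only if it is exponential. So (\ref{eq:gap}) shows that the average AoI is strictly smaller for every other HNBUE distribution of $Y$.

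\begin{corollary}\label{cor}
Suppose that all transmission and computing times are HNBUE with prescribed means. Then, for every nondecreasing convex $f$, $E[f(\Delta)]$ is largest when all these times are exponential. For $K=1$, the maximum of the average AoI is (\ref{eq:MM}).
\end{corollary}

For $K=1$ and exponential computing time, $\beta(\lambda)=1/(1+\rho)$ and $\lambda\beta'(\lambda)=-\rho/(1+\rho)^2$, and (\ref{eq:mean}) reduces to (\ref{eq:MM}). For $K=1$ and deterministic computing time $1/\mu$, the case evaluated numerically in \cite{Kuang2}, it gives
\begin{equation}\label{eq:MD}
\bar\Delta^*=\frac1\mu\left(\frac{\rho}{2(1-\rho)}+1+\rho+\frac{2(1-\rho)e^{\rho}}{\rho}\right).
\end{equation}

Theorem \ref{thm:main} should be compared with the classical fact that the mean waiting time of a GI/GI/1 queue increases with the inter-arrival time in the convex order \cite{MS}. For $K=1$, let $Y_i$ and $W_i$ be the transmission and waiting times of packet $i$. The area calculation in \cite{Kuang} gives
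\begin{equation}\label{eq:area}
\bar\Delta=\frac1\lambda+E[S]+\lambda E\left[\tfrac12Y_0^2+Y_0W_1\right].
\end{equation}
Discarding the negative covariance of $Y_0$ and $W_1$, as \cite{IMTT} does for fresh arrivals, gives the bound $2/\lambda+E[S]+E[V^*]$ for HNBUE $Y$. This bound exceeds $\bar\Delta^*$. Once the covariance is kept, monotonicity in the convex order is lost, as the next example shows.

\emph{Example.} Let $S\equiv1$. Let $Y$ equal $1/2$ (``short'') with probability $3/4$, and $L\ge3$ otherwise. Form $Y'\ge_{\rm cx}Y$ by replacing the value $1/2$ with $1/4$ or $3/4$, equally likely. In both systems, $W_1$ is the waiting time of the last long packet plus the sum of $1-Y_i$ over the short packets that follow it, up to packet $1$. The first part contributes at most $LE[(W_0+1-L)^+]$ to $E[Y_0W_1]$. This tends to zero as $L\to\infty$, because $W_0$ is stochastically decreasing in $L$ and has a finite second moment. In the contribution of the second part, the only term whose mean changes is $-Y_0^2$, which is present when $Y_0$ and $Y_1$ are both short. The replacement raises $E[Y_0^2]$ by $3/64$. So the expectation in (\ref{eq:area}) changes by $\frac3{64}(\frac12-\frac34)+o(1)$. For large $L$, the more variable channel has the \emph{smaller} average AoI.

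\subsection{Calculation for exponential transmission}\label{sec:exact}
Suppose that the background is Poisson. Let $B_t$ be the workload of a server that starts from $B_0=v$ and receives only background packets, and let $E_v$ denote the corresponding expectation. Let $Z=\inf\{t\ge0:B_t=0\}$. We use three standard M/GI/1 identities \cite{Takagi}:
\begin{gather}
E[e^{-\theta V^*}]=\frac{(1-\rho)\theta}{\Psi(\theta)},\qquad E_v[e^{-\lambda Z}]=e^{-\gamma v},\label{eq:PK}\\
\int_0^\infty e^{-(\lambda+s)t}E_v[e^{-\theta B_t}]\,dt=\frac{e^{-\theta v}-(\theta/\gamma_s)e^{-\gamma_sv}}{\lambda+s-\psi(\theta)}.\label{eq:trans}
\end{gather}
The idea of applying (\ref{eq:trans}) to the age is due to \cite{IT}. Here it is needed twice.

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
In the reference system, $V(0)$ is independent of the later arrivals. Applying (\ref{eq:trans}) on $(0,A_1)$ and averaging with (\ref{eq:PK}) gives
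\[
H(\theta):=E[e^{-sA_1-\theta V(A_1-)}]=\frac{\lambda(1-\rho)\theta}{\psi(\gamma_s)-\psi(\theta)}\left(\frac1{\Psi(\theta)}-\frac1{\Psi(\gamma_s)}\right).
\]
By continuity,
\[
H(\gamma_s)=\frac{\lambda(1-\rho)\gamma_s\Psi'(\gamma_s)}{\psi'(\gamma_s)\Psi(\gamma_s)^2}.
\]
Next apply (\ref{eq:trans}) on $(A_1,A_2)$, with $\theta=s$ and $v=V(A_1)$. Here $V(A_1)$ is $V(A_1-)$ plus an independent computing time. By Lemma \ref{lem:rep},
\[
E[e^{-s\Delta^*}]=\alpha(s)\left[\beta(s)H(s)-\frac{s}{\gamma_s}\beta(\gamma_s)H(\gamma_s)\right],
\]
which is (\ref{eq:LST}).

The first term of (\ref{eq:LST}) equals $\alpha(s)^2E[e^{-sV^*}]$. Since $\alpha(0)=1$ and $\alpha'(0)=-\rho/\lambda$, it contributes $E[V^*]+2\rho/\lambda$ to the mean. These are the first two terms of (\ref{eq:mean}). The other terms of (\ref{eq:LST}) carry a factor $s$. With $\Psi(\gamma)=\lambda\beta(\gamma)$ and $\Psi'=\psi'+\lambda\beta'$, they give the last term of (\ref{eq:mean}).
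\end{IEEEproof}

\subsection{Replacing the background channels}
To prove Theorem \ref{thm:main}, we make the background transmission times exponential first, and the tagged one last. We begin with three reductions.
\begin{itemize}
\item All computing times may be taken bounded. Indeed, if they are truncated at level $m$, then by (\ref{eq:V}) the variable $A_2+V(A_2)$ increases to its untruncated value as $m\to\infty$, in both systems. Also, $c$ is continuous in the loads.
\item The function $f$ may be taken nonnegative, with a bounded continuous derivative $\phi=f'$. Up to an additive constant, every nondecreasing convex function on $[0,\infty)$ is an increasing limit of nondecreasing convex functions of this kind.
\item The time unit is chosen so that $\lambda=1$. Then $E[S]=\rho_k$.
\end{itemize}
For bounded computing times and $\nu>\rho_j$, the variable $\sup_{\tau\ge0}\{C_j(-\tau,0]-\nu\tau\}$ has finite moments of all orders. This holds both in steady state and as seen from an arrival of user $j$, because the variable is the workload of a stable GI/GI/1 queue with speed $\nu$ \cite[Ch.~X]{Asmussen}. Splitting the unit speed of the server among the users shows that the workloads below have all moments finite as well.

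The next lemma uses the principle that submodularity and translation invariance imply convexity. This principle underlies Hajek's multimodularity \cite{Hajek} and Murota's L-convexity \cite{Murota}.

\begin{lemma}\label{lem:bg}
Let $j\ne k$. Replacing $Y^{(j)}$ by a positive variable that is larger in the convex order does not decrease $E[f(\Delta)]$.
\end{lemma}
\begin{IEEEproof}
Condition on all users except $j$, and put
\[
x(\tau)=A_2+\sum_{l\ne j}C_l(A_2-\tau,A_2]-\tau,\qquad x^*=\sup_{\tau\ge0}x(\tau).
\]
By the strong law, $x(\tau)\le d-\nu\tau$ for some $d<\infty$ and $\nu>\rho_j$. By Lemma \ref{lem:rep} and the stationarity of user $j$, it suffices to prove that
\[
J=E\Big[f\Big(\sup_{\tau\ge0}\{x(\tau)+C_j(-\tau,0]\}\Big)\Big]-f(x^*)
\]
does not decrease when the function $x$ is held fixed.

\emph{A finite stream.} Fix computing times $s_1,\dots,s_n$. For arrival epochs $a=(a_1\le\dots\le a_n)$, define
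\begin{gather*}
N_a(t)=\sum_is_i\ind\{a_i\le t\},\qquad I_a(t)=\inf_{\tau\ge0}\{N_a(t-\tau)-x(\tau)\},\\
\Lambda(a)=\int_{-\infty}^{\infty}\big[f(N_a(t)-I_a(t))-f(x^*)\big]\,dt .
\end{gather*}
The integrand is nonnegative and bounded. It vanishes for $t<a_1$ and for $t>a_n+(d+\sum_is_i)/\nu$. So $\Lambda$ is locally bounded. It is unchanged when all $a_i$ are shifted by the same amount.

Let $\vee$ and $\wedge$ denote maximum and minimum, taken componentwise. Since $a$ and $a'$ are ordered vectors,
\[
N_{a\vee a'}=N_a\wedge N_{a'},\quad N_{a\wedge a'}=N_a\vee N_{a'},\quad
I_{a\vee a'}=I_a\wedge I_{a'},\quad I_{a\wedge a'}\ge I_a\vee I_{a'} .
\]
At each $t$, the numbers $(N_a\wedge N_{a'})-(I_a\wedge I_{a'})$ and $(N_a\vee N_{a'})-(I_a\vee I_{a'})$ lie between $N_a-I_a$ and $N_{a'}-I_{a'}$, and have the same sum as these two. As $f$ is nondecreasing and convex,
\begin{equation}\label{eq:sub}
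\Lambda(a\vee a')+\Lambda(a\wedge a')\le\Lambda(a)+\Lambda(a').
\end{equation}

Let $a(y)$ be the vector whose $i$-th gap $a_{i+1}-a_i$ is $y$, with $a_1$ and the other gaps fixed. For $0<\delta<y$, take $a=a(y+\delta)$, and let $a'$ be $a(y-\delta)$ shifted to the right by $\delta$. Then $a\wedge a'=a(y)$, and $a\vee a'$ is a shift of $a(y)$. By (\ref{eq:sub}), $\Lambda(a(y))$ is midpoint convex in $y$. Being locally bounded, it is convex.

Now let the gaps and computing times be iid as for user $j$, and call the resulting variable $\Lambda_n$. Replacing the gaps one at a time shows that $E[\Lambda_n]$ does not decrease under the replacement in the lemma.

\emph{Passing to the limit.} The expected integral over $[a_i,a_{i+1})$ involves only the $i$ most recent packets. As $i\to\infty$, it increases to its value with an infinite past. By the Palm inversion formula \cite{BB}, this value is $J/\lambda_j$.

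For $t>a_n$,
\[
N_a(t)-I_a(t)\le\max\{x^*,\,d+D_n-\nu(t-a_n)\},\qquad
D_n=\sup_{\tau\ge0}\{N_a(a_n)-N_a(a_n-\tau)-\nu\tau\}.
\]
Since $E[D_n^2]$ is bounded in $n$ and $f$ is Lipschitz, the expected integral over $[a_n,\infty)$ is bounded in $n$. Therefore $E[\Lambda_n]/n\to J/\lambda_j$. The replacement preserves $\lambda_j$, so the lemma follows.
\end{IEEEproof}

\subsection{Replacing the tagged channel}
By Lemma \ref{lem:bg}, we may now assume that the background is Poisson. The example shows that no such lemma holds for the tagged user. Instead, we evaluate the relative value function of the reference system along the actual system. This is the Markov reward method of comparison (see, e.g., \cite{vanDijk}).

Let $\eta$ be a unit exponential variable. Below, $\eta$ and $S$ are independent of each other and of everything else. With $B_t$ and $Z$ as in Section \ref{sec:exact}, put
\begin{equation}\label{eq:X}
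X_t=t+B_t=C_b(0,t]+\max\Big\{v,\ \sup_{0\le\tau\le t}(\tau-C_b(0,\tau])\Big\}.
\end{equation}
This process is nondecreasing, and it satisfies $X_t\ge\max\{t,v\}$ and $X_Z=Z$.

The test functions $u(v)$ and $w(y,v)$ below are continuously differentiable, with polynomially bounded derivatives. Define
\[
\bar u(v)=E[u(v+S)],\qquad Ru(v)=E_v[u(X_\eta)],\qquad
\LL u(v)=-u'(v)+\int[u(v+b)-u(v)]\,\Pi(db).
\]
Note that $\LL\bar u=\overline{\LL u}$. By Dynkin's formula, $E[w(y,B_y)]$ is locally absolutely continuous in $y$, and for almost every $y$,
\begin{equation}\label{eq:D1}
\frac d{dy}E[w(y,B_y)]=E\big[(\partial_y+\LL)w(y,B_y)+\partial_vw(y,0)\ind\{B_y=0\}\big].
\end{equation}

We need two properties of $R$:
\begin{align}
(Ru)'(v)&=E_v[u'(X_\eta);\eta<Z]=E_v\int_0^Ze^{-t}u'(X_t)\,dt,\label{eq:R1}\\
\LL Ru&=Ru-u-R(u').\label{eq:R2}
\end{align}
For (\ref{eq:R1}), differentiate (\ref{eq:X}) in $v$. At $t=\eta$, the supremum in (\ref{eq:X}) is a maximum of variables with densities, so it has no atoms, and $(Ru)'$ is continuous. For (\ref{eq:R2}), the Markov property gives
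\[
Ru(v)=E_v\Big[\int_0^te^{-\tau}u(X_\tau)\,d\tau+e^{-t}R[u(t+\cdot)](B_t)\Big].
\]
Differentiate this at $t=0$ for $v>0$, and extend to $v=0$ by continuity.

\subsubsection{The value function}
Let $g(v)=E[f(\Gamma^*)\mid V(0)=v]$ and $g^*=E[g(V^*)]=E[f(\Gamma^*)]$. The variable $\Gamma^*$ has the form (\ref{eq:X}) at $t=A_2-$, with $C$ in place of $C_b$. Hence $g$ is nondecreasing, convex and continuously differentiable. Its derivative is the expectation of $\phi(\Gamma^*)$ on the event that the server stays busy until $A_2$. Deleting the tagged packet at $A_1$ can only reduce the workload, and $A_2$ has density $te^{-t}$. Therefore
\begin{equation}\label{eq:g}
g'(v)\ge E_v\int_0^Zte^{-t}\phi(X_t)\,dt .
\end{equation}

Define $U$ by
\[
U(0)=0,\qquad U'(v)=\frac{E[g(v+V^*)]-g^*}{1-\rho}.
\]
This function solves Poisson's equation for the M/GI/1 workload, which was studied in \cite{Glynn}. We verify this directly. Let $S^e$ have density $\sum_j\lambda_jP(S^{(j)}>x)/\rho$. By (\ref{eq:PK}), $V^*$ is distributed as $0$ with probability $1-\rho$, and as an independent sum $V^*+S^e$ otherwise. So
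\[
U'(v)=g(v)-g^*+\rho E[U'(v+S^e)]=g(v)-g^*+\sum_j\lambda_jE[U(v+S^{(j)})-U(v)].
\]
Moreover, $U'(0)=0$, and $U''(v+x)\ge g'(v)/(1-\rho)\ge0$ for $x\ge0$. With $r$ as in (\ref{eq:c}), we obtain
\begin{equation}\label{eq:U}
\LL U=g^*-g-(\bar U-U),\qquad (\bar U-U)'\ge r\,g' .
\end{equation}
Finally, set
\[
Q_y(x)=\int_0^yf(x+t)\,dt,\qquad \Phi(y,v)=RQ_y(v)+U(v).
\]
The derivative $Q_y'(x)=f(x+y)-f(x)$ is nonnegative, and nondecreasing in both $x$ and $y$.

\subsubsection{A comparison identity}
Observe the actual system from a tagged arrival, that of packet $0$ at time $0$. Let $Y_i$, $W_i$ and $T_i$ be the transmission, waiting and system times of tagged packet $i$. They form a stationary sequence. Start $B$ from $B_0=T_0$ and define
\begin{equation}\label{eq:h}
h(y)=E\big[Q_{Y_0}(y+B_y)+\Phi(y,B_y+S)\big].
\end{equation}
The function $h$ depends on the actual distribution of $Y$, which is fixed from now on.

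\begin{lemma}\label{lem:id}
$E[f(\Gamma^*)]-E[f(\Gamma)]=E[h(\eta)]-E[h(Y)]$.
\end{lemma}
\begin{IEEEproof}
By Palm inversion and stationarity,
\[
E[f(\Gamma)]=E\int_0^{Y_1}f(Y_1-t+Y_2+W_2)\,dt=E[Q_{Y_0}(Y_1+W_1)].
\]
We have $W_1=B_{Y_1}$, where $Y_1$ is independent of $(Y_0,B)$. Hence
\begin{equation}\label{eq:hY}
E[h(Y)]=E[f(\Gamma)]+E[\Phi(Y_1,T_1)].
\end{equation}
In the reference system started from workload $v$, memorylessness gives
\[
E_v[RQ_\eta(B_\eta+S)]=E_v\int_0^{A_1}f\big(A_2-t+V(A_2-)\big)\,dt=\int_0^\infty e^{-t}E_v[g(B_t)]\,dt=E_v[g(B_\eta)].
\]
By (\ref{eq:D1}) and $U'(0)=0$, we have $E_v[U(B_\eta)]-U(v)=E_v[\LL U(B_\eta)]$. By (\ref{eq:U}), this says that
\[
E_v[g(B_\eta)+\bar U(B_\eta)]=U(v)+g^*.
\]
Thus $E_v[\Phi(\eta,B_\eta+S)]=U(v)+g^*$, and
\[
E[h(\eta)]=E[RQ_{Y_0}(T_0)+U(T_0)]+g^*=E[\Phi(Y_0,T_0)]+E[f(\Gamma^*)].
\]
Subtract (\ref{eq:hY}) and use stationarity.
\end{IEEEproof}

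\subsubsection{A backward coupling}
It remains to prove that $h$ is convex. Instead of moving the observation time forward by $y$, we move the tagged packets $i\le0$ backward by $y$. Define
\[
\hat B_y=\sup_{\tau\ge0}\{C_k(y-\tau,0]+C_b(-\tau,0]-\tau\}.
\]
The background is stationary and independent of the tagged packets. So for each $y$, the pairs $(Y_0,\hat B_y)$ and $(Y_0,B_y)$ have the same distribution. On every sample path,
\[
\hat B_y-\delta\le\hat B_{y+\delta}\le\hat B_y\qquad(\delta>0),
\]
where the first inequality follows on replacing $\tau$ by $\tau+\delta$. In particular, $p_0(y)=P(B_y=0)$ is nondecreasing. Put
\[
\chi_y=\limsup_{n\to\infty}n(\hat B_y-\hat B_{y+1/n}),\qquad \xi_y=\chi_y+\ind\{\hat B_y=0\}.
\]
Since $\chi_y=0$ when $\hat B_y=0$, we have $0\le\chi_y\le\xi_y\le1$. The chain rule gives a second expression for the derivative in (\ref{eq:D1}). For almost every $y$,
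\begin{equation}\label{eq:D2}
\frac d{dy}E[w(y,B_y)]=E\big[(\partial_y-\chi_y\partial_v)w(y,\hat B_y)\big].
\end{equation}
Comparing (\ref{eq:D1}) and (\ref{eq:D2}) for $w(y,v)=u(v)$ yields, for almost every $y$,
\begin{equation}\label{eq:D3}
E[\LL u(\hat B_y)]=-E[\xi_y\,u'(\hat B_y)].
\end{equation}

\begin{lemma}\label{lem:load}
If $Y$ is HNBUE, then for almost every $y$,
\[
E\big[\xi_y\big(1-e^{-\gamma(\hat B_y+S)}\big)\big]\le2\rho_k .
\]
\end{lemma}
\begin{IEEEproof}
Let $M(y)=E[B_y]$. By (\ref{eq:D1}), $M'(y)=p_0(y)-(1-\rho_b)$, so $M$ is convex. Let $\ell(v)=E_v[B_\eta]$. By (\ref{eq:R1}) and (\ref{eq:PK}), $\ell'(v)=1-e^{-\gamma v}$. By the Markov property, $E[\ell(B_y)]=E[M(y+\eta)]$. Differentiating with (\ref{eq:D2}) and using $\ell'(0)=0$ gives
\begin{align*}
E[\xi_y(1-e^{-\gamma\hat B_y})]&=-E[M'(y+\eta)]\le-E[M'(\eta)]=M(0)-E[M(\eta)]\\
&\le M(0)-E[M(Y)]=E[T_0]-E[W_1]=\rho_k .
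\end{align*}
The second inequality is the HNBUE property; see \cite{Shioda} for a related use of it.

Next, (\ref{eq:D3}) with $u(v)=v$ gives $E[\xi_y]=1-\rho_b$. Also $(1-\rho_b)\gamma\le\psi(\gamma)=1$. So adding $S$ to $\hat B_y$ raises the left side by at most $\gamma E[S]E[\xi_y]\le\rho_k$.
\end{IEEEproof}

\subsubsection{Convexity}
The last lemma combines the two differentiation rules with this estimate.

\begin{lemma}\label{lem:cvx}
If $Y$ is HNBUE, then $h$ is convex. If moreover $f(x)=x$, then $h(y)-cy^2/2$ is convex.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the first derivative.} By (\ref{eq:D1}), $h'=h_1+h_2+h_3$ almost everywhere, where
\begin{align*}
h_1(y)&=E\int\big[Q_{Y_0}(X_y+b)-Q_{Y_0}(X_y)\big]\Pi(db)+E\big[Q_{Y_0}'(y)\ind\{\hat B_y=0\}\big],\\
h_2(y)&=p_0(y)\,E\big[(RQ_y)'(S)+U'(S)\big],\\
h_3(y)&=E[G(y,B_y+S)],\qquad G=(\partial_y+\LL)\Phi .
\end{align*}
The function $h_1$ is nondecreasing, because $Q_{Y_0}$ is nondecreasing and convex, while $X_y$ and $\ind\{\hat B_y=0\}$ are nondecreasing in $y$. By (\ref{eq:R1}), $h_2$ is a product of two nonnegative nondecreasing functions. Since $h_3$ is locally absolutely continuous, it suffices to show that $h_3'\ge0$ almost everywhere.

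\emph{Step 2: a lower bound on $h_3'$.} By (\ref{eq:R2}) and (\ref{eq:U}), $G=G_1+G_2$, where
\[
G_1(y,v)=RQ_y(v)-Q_y(v),\qquad G_2=Rf+g^*-g-(\bar U-U).
\]
Put $D=E_v[Q_y'(X_\eta)]-Q_y'(v)$, which is nonnegative because $X_\eta\ge v$. Then $\partial_yG_1=Rf-f+D$, and $\partial_vG_1\le D$ by (\ref{eq:R1}). By (\ref{eq:U}), $G_2'\le(Rf)'-(1+r)g'$. So for every $\chi\in[0,1]$,
\begin{equation}\label{eq:G}
(\partial_y-\chi\partial_v)G\ge Rf-f-\chi\big[(Rf)'-(1+r)g'\big].
\end{equation}
By (\ref{eq:R2}), $Rf-f=R\phi+\LL Rf$. Applying (\ref{eq:D3}) to $u=\overline{Rf}$ gives
\begin{equation}\label{eq:Rf}
E[(Rf-f)(\hat B_y+S)]=E\big[R\phi(\hat B_y+S)-\xi_y(Rf)'(\hat B_y+S)\big].
\end{equation}

In the rest of the proof, $X$ and $Z$ belong to a process started from $v=\hat B_y+S$ and driven by an independent copy of the background. Combining (\ref{eq:D2}), (\ref{eq:G}) and (\ref{eq:Rf}) with (\ref{eq:R1}) and (\ref{eq:g}), we get $h_3'(y)\ge\kappa(\phi)$ for almost every $y$, where
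\begin{equation}\label{eq:kappa}
\kappa(\phi)=E\left[\int_0^\infty e^{-t}\phi(X_t)\big(1-\xi_y\ind\{t<Z\}\big)dt-\chi_y\int_0^Ze^{-t}\big(1-(1+r)t\big)\phi(X_t)\,dt\right].
\end{equation}
In this notation, Lemma \ref{lem:load} and (\ref{eq:PK}) say that
\begin{equation}\label{eq:load}
E[\xi_y(1-e^{-Z})]\le2\rho_k .
\end{equation}

\emph{Step 3: reduction to a scalar inequality.} The functional $\kappa$ is linear, and $\phi$ is a nonnegative mixture of the step functions $\ind_{[a,\infty)}$ with $a\ge0$. So it suffices to prove $\kappa\ge0$ for one such step function. Define
\[
q(z)=z-r(e^z-1-z),\qquad n(z)=\int_0^ze^{-t}\big(1-(1+r)t\big)dt=e^{-z}q(z).
\]
Since $X_t\ge t$, the first integral in (\ref{eq:kappa}) is at least
\[
e^{-a}-\xi_y(e^{-a}-e^{-Z})\ind\{Z\ge a\}.
\]
Since $X$ is nondecreasing and $X_Z=Z$, the second integral vanishes if $Z<a$. Otherwise it equals $n(Z)-n(\sigma)$ for some $\sigma\in[0,Z]$. The function $n$ starts at zero, increases and then decreases. Hence $n(\sigma)\ge\min\{0,n(Z)\}$, and the second integral is at most $n(Z)^+$. Using $\chi_y\le\xi_y$, we obtain
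\begin{equation}\label{eq:Theta}
e^a\kappa(\ind_{[a,\infty)})\ge1-E\big[\xi_y\ind\{Z\ge a\}\,\Theta\big],\qquad \Theta=1+e^{a-Z}\big(q(Z)^+-1\big).
\end{equation}

\emph{Step 4: two load regimes.} If $\rho_k\ge1/4$, then $r\ge1/3$, and
\[
q(z)\le\frac{4z+1-e^z}{3}\le\frac{4\ln4-3}{3}<1 .
\]
So $\Theta\le1$, and the right side of (\ref{eq:Theta}) is nonnegative.

Now let $\rho_k<1/4$. On $\{Z\ge a\}$, $\Theta$ is affine in $e^{a-Z}\in[e^{-Z},1]$. Therefore
\[
\Theta\le\max\{1-e^{-Z}+n(Z)^+,\ q(Z)^+\}.
\]
The first entry is at most $2(1-e^{-Z})$, because $n(z)\le1-e^{-z}$. For the second entry, if $z\le3/2$, then $q(z)^+\le z\le2(1-e^{-z})$. The last inequality follows from concavity and $e^{-3/2}<1/4$. If $z\ge3/2$, then $e^z-1-z\ge z^2/2+z^3/6\ge3z^2/4$, and so
\[
q(z)\le z-\tfrac34rz^2\le\frac1{3r}\le\frac1{3\rho_k}\le\frac{1-e^{-z}}{2\rho_k}.
\]
As $2<1/(2\rho_k)$, all cases give $\Theta\le(1-e^{-Z})/(2\rho_k)$. By (\ref{eq:load}), the right side of (\ref{eq:Theta}) is again nonnegative. This proves that $h$ is convex.

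\emph{Step 5: the linear penalty.} Let $f(x)=x$. Then $(RQ_y)'(v)=y(1-e^{-\gamma v})$. So, almost everywhere, the nondecreasing function $h_2$ has derivative at least
\[
p_0(y)E[1-e^{-\gamma S}]=E\big[\ind\{\hat B_y=0\}(1-e^{-Z})\big].
\]
Adding this to $\kappa(1)=1-E[\xi_y(1-e^{-Z})+\chi_yn(Z)]$ gives
\[
h_2'+h_3'\ge1-E\big[\chi_y\big(1-e^{-Z}+n(Z)\big)\big].
\]
The function $1-e^{-z}+n(z)$ is at most $2(1-e^{-z})$, so by (\ref{eq:load}) the right side is at least $1-4\rho_k$. The same function has derivative $e^{-z}(2-(1+r)z)$, and hence has the positive maximum $1-r+(1+r)e^{-2/(1+r)}$. So the right side is also at least $r-(1+r)e^{-2/(1+r)}$. Thus $h_1+h_2+h_3-cy$ is nondecreasing.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:bg}, making the background transmission times exponential, one user at a time, does not decrease $E[f(\Delta)]$. In the resulting system, $E[f(\Delta)]=E[\bar f(\Gamma)]$, and $\bar f$ satisfies the same assumptions as $f$. Since $Y\le_{\rm cx}\eta$, Lemmas \ref{lem:id} and \ref{lem:cvx} applied to $\bar f$ give (\ref{eq:icx}).

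Applied to $f(x)=x$, the same lemmas give
\[
\bar\Delta^*-\bar\Delta\ge\frac c2\big(E[\eta^2]-E[Y^2]\big)=\frac c2\big(1-\mathrm{Var}(Y)\big).
\]
This is (\ref{eq:gap}) in the time unit where $\lambda=1$.

Finally, $c>0$ is clear if $\rho_k<1/4$. Otherwise $r\ge1/3$. The second entry of the maximum in (\ref{eq:c}) increases with $r$, and at $r=1/3$ it equals $(1-4e^{-3/2})/3>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
First apply Theorem \ref{thm:main}. Then condition on all arrival epochs, and restrict the supremum in (\ref{eq:V}) to $\tau\le m$. This makes $f(A_2+V(A_2))$ a convex function of finitely many independent computing times. Replace them one at a time by exponential variables with the same means, and let $m\to\infty$ by monotone convergence. The bound is attained because exponential variables are HNBUE.
\end{IEEEproof}

\subsection{Back to local and remote computing}
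Let $K=1$. Suppose that the local computing, transmission and remote computing times are known only to be HNBUE, with rates $\mu_l$, $\lambda$ and $\mu>\lambda$.

\subsubsection{Local computing}
Under the zero-wait policy with local computing time $S_l$, the average AoI is $E[S_l]+E[S_l^2]/(2E[S_l])$. It lies between $3/(2\mu_l)$ and $2/\mu_l$. The two ends are attained by deterministic and exponential times, respectively.

\subsubsection{Remote computing}
By (\ref{eq:area}) and Corollary \ref{cor},
\[
\frac3{2\lambda}+\frac1\mu\le\bar\Delta\le\bar\Delta_{\rm MM}.
\]
Again, deterministic and exponential times attain the two ends. Therefore remote computing is strictly better than local computing for every choice of the three HNBUE distributions if and only if
\begin{equation}\label{eq:region}
\mu_l<\frac{3}{2\bar\Delta_{\rm MM}}.
\end{equation}
This is the region of \cite{Kuang} with the threshold on $\mu_l$ multiplied by $3/4$. Likewise, local computing is strictly better for every choice if and only if $2/\mu_l<3/(2\lambda)+1/\mu$.

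\section{Numerical Analysis}
Table \ref{tab} evaluates the formulas for unit mean computing time. The rows with exponential transmission come from (\ref{eq:mean}). The rows with deterministic transmission come from (\ref{eq:area}) and the standard D/M/1 and D/D/1 waiting times. In the last row, two identical users share the total load $\rho$.

\begin{table}[ht]
\centering
\caption{Average AoI for unit mean computing time}\label{tab}
\begin{tabular}{cllrrr}
\hline
$K$ & Transmission & Computing & $\rho=0.2$ & $\rho=0.5$ & $\rho=0.8$\\
\hline
1 & exponential & exponential & 11.183 & 5.667 & 6.789\\
1 & deterministic & exponential & 8.507 & 4.255 & 4.568\\
1 & exponential & deterministic & 11.096 & 5.297 & 4.913\\
1 & deterministic & deterministic & 8.500 & 4.000 & 2.875\\
2 & exponential & exponential & 21.224 & 9.789 & 9.384\\
\hline
\end{tabular}
\end{table}

By Theorem \ref{thm:main}, each row with exponential transmission is the exact worst case over HNBUE channels for its computing time distribution. For the first row, the bound that discards the covariance would give $11.25$, $6$ and $7.5$ instead. At light load, almost all of the variation among the single-user rows comes from the channel. At heavy load, the computing time distribution matters about as much.

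The value of $\mu\bar\Delta_{\rm MM}$ is about $5.38$ at $\rho=0.61$, near its minimum. By (\ref{eq:region}), offloading at this load is better for all HNBUE distributions whenever $\mu_l\le0.278\,\mu$.

\section{Conclusions}
We studied independent zero-wait users who share a stable FCFS edge server with arbitrary computing time distributions. The AoI distribution was found for exponential transmission times. It was shown to be the worst case, for every nondecreasing convex penalty, among all HNBUE transmission times with the same means. The single-user exponential formula is therefore a sharp guarantee over all HNBUE transmission and computing times. For non-exponential channels our result is an attained upper bound over the class, not an exact formula for each channel. It remains open whether the comparison extends to several computing stages, or to packets whose transmission and computing times are dependent.

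\end{document}
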